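# Wide Neural Networks of Any Depth Need Friction to Evolve as Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide network trained by gradient descent stays close to its linearization for all time. We ask how much momentum this principle tolerates. For the heavy-ball flow with friction $\gamma$, on a smooth network of width $n$ and any fixed depth, we prove that the network follows its linearization uniformly in time if and only if $\gamma n^{1/3}\to\infty$. At the threshold the residual acquires an explicit phase lag, and the outputs cease to be Gaussian. With less friction the network leaves its linearization and later returns to it: down to $\gamma=n^{-1/2+\delta}$, the final kernel and predictions are off by order $1/(n\gamma^2)$, up to logarithms. At $\gamma\asymp n^{-1/2}$ we derive, for one hidden layer, an infinite-width limit in which features are learned, although the parameterization is the NTK one and the learning rate is infinitesimal.

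## 1 Introduction

Lee et al. [1] proved that a wide network trained by gradient descent, below a critical learning rate, remains within $O(n^{-1/2})$ of its first-order Taylor expansion at all times. They also wrote down the linearized dynamics with momentum $\beta$, and found good agreement in experiments at $\beta=0.9$. This suggests a question: *is there also a critical momentum?*

The linear model gives no sign of one. With any positive friction it converges, and always to the same predictor. The network behaves differently. With little friction the parameters oscillate across the zero-loss manifold for a time $1/\gamma$. The oscillation exerts a mean force of size $n^{-1/2}$ along the manifold, and inertia integrates this force twice. By time $t\lesssim1/\gamma$ the kernel has moved by $t^2/n$, so the phase of the oscillation has moved by $t^3/n$. These two effects produce two thresholds.

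Our contributions are the following.

- **A necessary and sufficient condition for linearization.** At any depth, the network tracks its linearization for all time exactly when $\gamma\gg n^{-1/3}$ (Theorem 2.1).
- **Output distribution at the threshold.** We compute the limiting dynamics and show that they are not Gaussian (Corollary 1).
- **Matching bounds at the end of training.** At any depth, the final discrepancy has order $1/(n\gamma^2)$ up to logarithms, and the change of the kernel is explicit (Theorem 2.2).
- **Feature learning from momentum.** For one hidden layer and $\gamma\asymp n^{-1/2}$, the neurons move by order one. They descend a weighted sum of square roots of the kernel's eigenvalues (Theorem 2.3).

### 1.1 Related work

The neural tangent kernel (NTK) is due to Jacot et al. [2]. For gradient flow, Dyer and Gur-Ari [3] and Huang and Yau [4] identified $1/n$ as the scale on which it moves. We borrow from [4] the idea of differentiating network quantities repeatedly, and the observation that odd-order ones are small at initialization. Here this smallness must be preserved while the parameters travel a distance as large as $n^{1/2-\delta}$.

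Bu et al. [5] and Wang et al. [6] prove convergence of momentum methods in the kernel regime. Their friction is tuned to the kernel and does not vanish with the width. We know of no earlier result on how friction must scale with width for linearization to hold.

In fixed dimension, fast oscillation across a constraint is known to create an effective potential $\sum_kI_k\omega_k$, where the $\omega_k$ are frequencies and the $I_k$ are adiabatic invariants. This is due to Rubin and Ungar [7], Takens [8] and Bornemann [9], and it is the mechanism behind our results. Their theorems do not cover growing dimension, or the finer scale on which a network's predictions live.

Drift toward flat minima has been obtained from momentum with noise [10] and from oscillating step-size rules [11]. Large learning rates also take wide networks out of the linear regime [12]. Mean-field limits of the heavy ball [13] use the output scaling $1/n$, and their neurons descend the loss itself.

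## 2 Theoretical results

### 2.1 Notation and setup

Fix training inputs $\mathcal X=(x_1,\dots,x_m)$, labels $\mathcal Y\in\mathbb R^m$ and a test input $x$. The network has $L\ge1$ hidden layers of width $n$:
$$h^1(x)=W^1x,\qquad h^{l+1}=n^{-1/2}W^{l+1}\phi(h^l),\qquad f=n^{-1/2}a\cdot\phi(h^L).$$
All parameters $\theta=(W^1,\dots,W^L,a)$ are trained and start as independent standard Gaussians. This is the NTK parameterization without biases, with the weight variance absorbed into $\phi$ and the inputs.

Write $g=f(\mathcal X)-\mathcal Y$, $J=\nabla_\theta f(\mathcal X)$ and $\hat\Theta=JJ^T$. Let $\hat{\mathcal K}$ be the contribution of $a$ to $\hat\Theta$. At initialization, $\hat\Theta\to\Theta$ and $\hat{\mathcal K}\to\mathcal K$ in probability, and $g_0\Rightarrow\mathcal N(-\mathcal Y,\mathcal K)$. Let $e_k$ be orthonormal eigenvectors of $\Theta$, with eigenvalues $\omega_1^2\le\dots\le\omega_m^2$.

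We use the continuous-time form of momentum from [1, §B.1], in which $\gamma=(1-\beta)/\sqrt{\text{learning rate}}$:
$$\ddot\theta+\gamma\dot\theta=-J^Tg,\qquad\dot\theta_0=0.\tag{1}$$
The friction $\gamma=\gamma_n$ is any sequence in $[0,\min(1,\omega_1)]$. The linearized network $f^{\rm lin}$ is trained by the same rule from the same initialization.

**Assumptions.**

1. $\phi$ is smooth, and each derivative of order at least one is bounded.
2. $\mathcal K$ and $\Theta-\mathcal K$ are positive definite, and the $\omega_k$ are distinct.
3. $\phi$ is not affine, and $\omega_j+\omega_k\ne\omega_l$ for all $j,k,l$. The limiting covariance of a neuron $h_i^L$ on $(x,x_1,\dots,x_m)$ is nonsingular. Its limiting tangent kernel $\Theta^L$ satisfies $\Theta^L(x_b,x)\neq0$ for some $b$.

Assumptions 1 and 2 are in force throughout. The first covers tanh, erf, GELU and softplus. The positivity in the second holds, for example, for linearly independent inputs and nonconstant $\phi$. Assumption 3 is used only for one lower bound.

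We write $Z\prec Z'$, or $Z=O_\prec(Z')$, if for some constant $C$ the bound $|Z|\le(\log n)^CZ'$ holds with probability tending to one, simultaneously at all times or points under consideration.

### 2.2 Linearized networks oscillate at fixed frequencies

Let $(\hat\omega_k^2,\hat e_k)$ be the eigenpairs of $\hat\Theta_0$. Put $\nu_k=(\hat\omega_k^2-\gamma^2/4)^{1/2}$ and $\hat\xi_k=\hat e_k\cdot g_0$. Then
$$g^{\rm lin}_t=e^{-\gamma t/2}\sum_k\hat\xi_k\Big(\cos\nu_kt+\frac{\gamma}{2\nu_k}\sin\nu_kt\Big)\hat e_k.\tag{2}$$

In the network these frequencies drift. To describe the drift, define a linear map on symmetric matrices by
$$\Gamma[M]_{bc}=\lim_{n\to\infty}n\,\nabla_\theta\hat\Theta_{bc}\cdot\nabla_\theta\operatorname{tr}(M\hat\Theta)\Big|_{\theta_0}.$$
The limit exists in probability and is deterministic (§A). Set
$$\xi_k=e_k\cdot g_0,\qquad M=\sum_k\frac{\xi_k^2}{2\omega_k^2}e_ke_k^T,\qquad\Lambda_k=\frac{e_k^T\Gamma[M]e_k}{4\omega_k}.$$

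The matrix $\hat\Theta-\hat{\mathcal K}$ is a quadratic form in $a$, and $\hat{\mathcal K}$ does not depend on $a$. Hence $a\cdot\nabla_a\hat\Theta=2(\hat\Theta-\hat{\mathcal K})$. Cauchy–Schwarz and $|a|^2/n\to1$ give
$$\sum_k\frac{2\xi_k^2}{\omega_k}\Lambda_k=\operatorname{tr}(M\Gamma[M])\ge4\big(\operatorname{tr}M(\Theta-\mathcal K)\big)^2>0\qquad(\xi\ne0).\tag{3}$$
So the $\Lambda_k$ never all vanish, whatever the depth.

### 2.3 Wide networks follow their linearization exactly when $\gamma\gg n^{-1/3}$

Let $D_n=\sup_{t\ge0}\max_{x'\in\mathcal X\cup\{x\}}|f_t(x')-f_t^{\rm lin}(x')|$.

**Theorem 2.1.** *At any depth, $D_n\to0$ in probability if and only if $\gamma n^{1/3}\to\infty$. In that case $D_n\prec1/(n\gamma^3)$.*

*If $\gamma n^{1/3}\to\bar\gamma\in[0,\infty)$, then uniformly for $t=sn^{1/3}$ with $s$ bounded,*
$$g_t=e^{-\bar\gamma s/2}\sum_k\xi_k\cos\big(\hat\omega_kt-\Lambda_kP(s)\big)e_k+o_{\mathbb P}(1),\qquad P(s)=\int_0^s(s-r)\,re^{-\bar\gamma r}dr.\tag{4}$$
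*The linearized residual satisfies (4) with every $\Lambda_k$ replaced by zero.*

The lag $\Lambda_k$ is quadratic in the initial residual. The Gaussian process description of training therefore fails at the same threshold.

**Corollary 1.** *If $\gamma n^{1/3}\to\bar\gamma<\infty$, there are an index $k$ and deterministic times $t_n\asymp n^{1/3}$ such that $e_k\cdot f_{t_n}(\mathcal X)$ has a non-Gaussian limit in distribution.*

### 2.4 The final predictor tolerates much less friction

A phase error is forgotten once the oscillation dies out, but the displacement of the parameters remains.

**Theorem 2.2.** *Fix $\delta>0$ and let $n^{-1/2+\delta}\le\gamma\le n^{-\delta}$. At any depth, with probability tending to one, $\theta_t$ converges to a point of zero loss. Moreover,*
$$n\gamma^2(\hat\Theta_\infty-\hat\Theta_0)=-\tfrac12\Gamma[M]+o_{\mathbb P}(1),\qquad f_\infty(x)-f^{\rm lin}_\infty(x)\prec\frac1{n\gamma^2}.$$
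*Under Assumption 3 the second bound is attained:*
$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathbb P\Big(|f_\infty(x)-f_\infty^{\rm lin}(x)|\le\frac\eta{n\gamma^2}\Big)=0.$$

For example, at $\gamma=n^{-2/5}$ the two models differ by order one during training, and their final predictions differ by $n^{-1/5+o(1)}$. To leading order, the kernel changes as it would under one gradient step of size $\gamma^{-2}$ on
$$U(\hat\Theta)=\sum_kI_k\sqrt{\lambda_k(\hat\Theta)},\qquad I_k=\frac{\xi_k^2}{2\omega_k},$$
where $\lambda_k$ denotes the $k$-th eigenvalue.

### 2.5 At $\gamma\asymp n^{-1/2}$ momentum learns features

Let $L=1$ and $\gamma=\bar\gamma/\sqrt n$ with $\bar\gamma\ge0$. A neuron is a vector $q=(a,W)$. Put $\sigma_b(q)=a\phi(W\cdot x_b)$ and $\vartheta_{bc}=\nabla\sigma_b\cdot\nabla\sigma_c$, so that $\hat\Theta=n^{-1}\sum_i\vartheta(q_i)$. For a fixed $I\in[0,\infty)^m$, consider
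$$\bar q''+\bar\gamma\bar q'=-\tfrac12e^{-\bar\gamma s}\nabla\operatorname{tr}\big(M(s)\vartheta(\bar q)\big),\qquad M(s)=\sum_k\frac{I_k}{\omega_k(s)}e_k(s)e_k(s)^T.\tag{5}$$
Here $\bar q(0)$ is standard Gaussian, $\bar q'(0)=0$, and $(\omega_k(s)^2,e_k(s))$ are the eigenpairs of $\Theta(s)=\mathbb E\,\vartheta(\bar q(s))$. Call the solution *regular* while these eigenvalues are positive and distinct. A unique regular solution exists for a positive time, uniformly over bounded $I$ (§F).

**Theorem 2.3.** *Suppose that (5) is regular on $[0,s_0]$ for all $I$ in a compact set $\mathcal I$. Take $I_k=\xi_k^2/(2\omega_k)$, and let $\bar q_i$ be the path of (5) started at $q_i(0)$. On the event $I\in\mathcal I$, outside a set of probability tending to zero,*
$$\sup_{s\le s_0}\Big(\max_i|q_i(s\sqrt n)-\bar q_i(s)|+\|\hat\Theta_{s\sqrt n}-\Theta(s)\|\Big)\le n^{-1/5}.$$
*If $I\ne0$, then $U(\Theta(s))<U(\Theta(0))$ for all small $s>0$. If also $\bar\gamma>0$, this holds for all $s\in(0,s_0]$.*

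The limiting kernel thus moves by order one. It is also random, because $I$ remembers the Gaussian function drawn at initialization.

## 3 A solvable example

Take $\phi(z)=z$, $L=m=1$ and $x_1=1$. Then $\hat\Theta=|\theta|^2/n$, $\Theta=2$, $M=\xi^2/4$ and $\Gamma[M]=8M$. Without friction, Theorem 2.1 gives
$$g_t=\xi\cos\Big(\hat\omega t-\frac{\xi^2t^3}{12\sqrt2\,n}\Big)+o_{\mathbb P}(1),\qquad t=O(n^{1/3}).$$
Theorem 2.2 gives a final kernel change of $-\xi^2/(n\gamma^2)$ to leading order.

Equation (5) is solved by shrinking all neurons by a common factor, which gives
$$\Theta(s)=2\Big(1-\frac{\xi^2}4\int_0^sre^{-\bar\gamma r}dr\Big)^2.$$
For large $\bar\gamma$ the total change is $-\xi^2/\bar\gamma^2$ to leading order, in agreement with Theorem 2.2. For $|\xi|>2\bar\gamma$ the kernel reaches zero in finite time, so regularity can indeed be lost.

## 4 Discussion

With momentum, the statement that a wide network evolves as a linear model splits in two. The trajectory is linear above friction $n^{-1/3}$. The learned function is linear down to friction $n^{-1/2+\delta}$, and that exponent cannot be improved.

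Our results concern the continuous-time flow, smooth activations and a fixed dataset. The feature-learning limit is proved only for one hidden layer, and it describes the neurons and the kernel, not the test predictions. The corresponding limit for deep networks, and the continuation of (5) through eigenvalue collisions, remain open.

# Supplementary Material

Throughout, $\varepsilon=n^{-1/2}$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Repeated training indices $b,c,d$ are summed.

## A Network quantities near initialization

We work with pairs $\zeta=(\theta,\pi)$ of parameter vectors, and set $\zeta_0=(\theta_0,0)$. The *vector blocks* of a parameter vector are $a$ and the columns of $W^1$. Its *matrix blocks* are $W^2,\dots,W^L$. Write $\langle v\rangle=n^{-1}\sum_iv_i$.

A **vector expression** is a function of $\zeta$ built from $\mathbf 1$ and the vector blocks by a fixed finite sequence of these operations:

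- linear combinations and entrywise products;
- entrywise application of $\phi$ or one of its derivatives;
- $v\mapsto\langle v\rangle\mathbf 1$;
- $v\mapsto\varepsilon Wv$ or $v\mapsto\varepsilon W^Tv$, where $W$ is a matrix block of $\theta$ or $\pi$.

A **scalar** is $\langle v\rangle$ for a vector expression $v$. A **field** is a vector field whose vector blocks are vector expressions, and whose matrix blocks are linear combinations of terms $\varepsilon v\tilde v^T$ and of matrix blocks of $\pi$.

All three classes are closed under differentiation along a field, by the chain rule and the identity $\varepsilon(\varepsilon v_1v_2^T)v=\langle v_2v\rangle v_1$. If $v,\tilde v$ depend only on $\theta$, induction on $v$ shows that $(Dv)^T\tilde v$ is a field; this is backpropagation. So $n\nabla S$ is a field for every scalar $S(\theta)$. In particular:

- $F_b=\varepsilon f(x_b)$ and $F_x=\varepsilon f(x)$ are scalars;
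- $V_b=n\nabla F_b$ is a field;
- the entries of $\hat\Theta$ and of $\hat\Gamma=(n\nabla\hat\Theta_{bc}\cdot\nabla\hat\Theta_{b'c'})$ are scalars.

We use the master theorem of [14] in the following form: *every scalar evaluated at $\zeta_0$ converges in probability to a finite constant.*

Given fields $E_1,\dots,E_N$, put $\zeta(\mu)=\zeta_0+\sum_j\mu_jE_j(\zeta_0)$ and define the convex set
$$\mathcal Z=\{\zeta(\mu)+z:\ \mu\in[-1,1]^N,\ |z|\le1\}.$$

**Lemma A.** *Let $v$ be a vector expression, $S$ a scalar and $E$ a field. Then:*

1. *$S(\zeta_0)-\mathbb ES(\zeta_0)\prec\varepsilon$.*
2. *On $\mathcal Z$, we have $\|v\|_\infty,\|Dv\|,|S|,\|DE\|\prec1$ and $|E|\prec\sqrt n$.*
3. *Each $\mu$-derivative of $E(\zeta(\mu))$ is $\prec\sqrt n$ on $[-1,1]^N$.*

*The failure probabilities can be taken to be $O(n^{-2})$.*

*Proof.* Call $Z$ *tame* if $\|Z\|_{L^p}\le(Cp)^C$ for all $p\ge\log n$, with $C$ independent of $n$. Sums and products of tame variables are tame. Markov's inequality with $p=2\log n$ shows that a tame variable is $\prec1$ with failure probability $n^{-2}$. The norms $\|\varepsilon W^l\|$ for $l\ge2$, and the sup norms of the vector blocks, are tame.

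We show by induction that $\|v\|_\infty$ and $\|Dv\|$ are tame for expressions in $\theta_0$. Only the step $\tilde v=\varepsilon Wv$, or its transpose, needs an argument. First, $\|D\tilde v\|\le\|\varepsilon W\|\|Dv\|+\|v\|_\infty$ is tame. The Gaussian inequality
$$\|G-\mathbb EG\|_{L^p}\le C\sqrt p\,\big\||\nabla G|\big\|_{L^p}$$
of [15] then makes $\tilde v_i-\mathbb E\tilde v_i$ tame. Permuting the neurons of all layers simultaneously shows that the $\tilde v_i$ have a common law. Hence
$$(\mathbb E\tilde v_i)^2\le\mathbb E|\tilde v|^2/n\le\mathbb E\|\varepsilon W\|^2\|v\|_\infty^2,$$
which is polylogarithmic. Taking the maximum over $i$ costs a factor $n^{1/p}\le e$. This completes the induction. Since $|\nabla\langle v\rangle|\le\varepsilon\|Dv\|$, the same Gaussian inequality gives part 1.

The function $v(\zeta(\mu))$ and its $\mu$-derivatives are expressions in $\theta_0$, with the $\mu_j$ as coefficients. Their sup norms are therefore tame, uniformly in $\mu$. A supremum over the cube is bounded by the integrals of finitely many mixed derivatives, so the suprema over $\mu$ are tame too. This gives part 3.

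For part 2, note that $\|\varepsilon W\|\prec1$ on $\mathcal Z$ for every matrix block, and induct again. The bounds for the subexpressions give $\|Dv\|\prec1$ on $\mathcal Z$. Then
$$\|v(\zeta(\mu)+z)\|_\infty\le\|v(\zeta(\mu))\|_\infty+\sup_{\mathcal Z}\|Dv\|\prec1.$$
The bounds on $S$ and $E$ follow from their definitions. ∎

## B Control of the trajectory

Let $A(t)=e^{-\gamma t/2}$. In §§B–E we work on $[0,T)$, where $T=T_n\le\infty$ is deterministic and, for some fixed $\delta>0$,
$$\ell:=\int_0^TA\,dt\ge1,\qquad\rho:=\varepsilon\ell\le n^{-\delta}.\tag{S1}$$
We often use $tA(t)\le\ell$, $\int_0^TtA\,dt\le\ell^2$ and $\gamma\ell\le2$. The flow (1) is global because $|g|^2+|\dot\theta|^2$ is nonincreasing.

Define $y\in\mathbb R^m$ by $\dot y+\gamma y=-g$ and $y_0=0$. Put $u=\dot\theta-J^Ty$, which vanishes in the linear model. Then
$$\dot u+\gamma u=-y_b\nabla^2f(x_b)\,\dot\theta,\qquad\dot g=\hat\Theta y+Ju.\tag{S2}$$
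Set $u=\varepsilon A\pi$. Since $\nabla f(x_b)=\varepsilon V_b$, the pair $\zeta=(\theta,\pi)$ solves
$$\dot\zeta=-\tfrac\gamma2(0,\pi)+\varepsilon y_bX_b+\varepsilon AX_*+\varepsilon\frac{y_by_c}AX_{bc},\tag{S3}$$
with the fields
$$X_b=(V_b,-DV_b\,\pi),\qquad X_*=(\pi,0),\qquad X_{bc}=(0,-DV_b\,V_c).$$
We abbreviate the last three terms of (S3) as $\sum_\iota\kappa_\iota X_\iota$, and write $\partial_\iota$ for the derivative along $X_\iota$. For example, $\hat\Theta_{bc}=\partial_cF_b$ and $(Ju)_b=A\,\partial_*F_b$.

**Lemma B.** *There is a fixed finite list of fields such that, with probability tending to one, $\zeta_t\in\mathcal Z$ for all $t<T$. Moreover $|g|+|\dot\theta|+|y|\prec A$ and $\hat\Theta_t-\hat\Theta_0\prec\rho$.*

*Proof.* Define lists of fields recursively, with $\mathcal E_1$ empty. Given $\mathcal E_K=(E_j)$, take the Taylor coefficients in $\mu$, of order less than $K$, of each $X_\iota(\zeta+\sum_j\mu_jE_j(\zeta))$. Let $\mathcal E_{K+1}$ consist of their $\theta$-parts and their $\pi$-parts. Build $\mathcal Z$ from the union of the lists up to $K_*=\lceil1/\delta\rceil$.

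Let $t_*\le T$ be the first time at which $\zeta$ reaches the boundary of $\mathcal Z$ or $|g|+|\dot\theta|+|y|$ reaches $A\log n$. We improve both constraints up to $t_*$, which shows that $t_*=T$.

*Energy.* Lemma A gives $\|J\|\prec1$ and $\|\nabla^2f(x_b)\|\prec\varepsilon$. So $\hat\Theta_t-\hat\Theta_0\prec\rho$, and (S2) gives $u\prec\varepsilon tA^2\le\rho A$. Put $H=|g|^2+|\dot\theta|^2+\gamma\,g\cdot y$. Direct differentiation gives
$$\dot H=-\gamma H-\gamma\,\dot\theta\cdot u.$$
Hence $H/A^2=|g_0|^2+O_\prec(\gamma\varepsilon\ell^2)=|g_0|^2+O_\prec(\rho)$.

Also $|y|\le\frac{3}{2\omega_1}(|\dot\theta|+|u|)$, because $J^Ty=\dot\theta-u$. Since $\gamma\le\omega_1$, this gives $H\ge\frac14(|g|^2+|\dot\theta|^2)-O_\prec(\rho A^2)$. Therefore $|g|+|\dot\theta|+|y|\le C(1+|g_0|)A$. As $g_0$ is tight, the second constraint is improved.

*Position.* We claim that for each $K\le K_*$,
$$\zeta_t=\zeta_0+\sum_{E_j\in\mathcal E_K}\mu_j(t)E_j(\zeta_0)+O_\prec(\rho^K\sqrt n),\qquad\mu_j\prec\rho.$$
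Duhamel's formula reads
$$\zeta_t-\zeta_0=\int_0^t\operatorname{diag}\big(1,A(t)/A(s)\big)\sum_\iota\kappa_\iota X_\iota(\zeta_s)\,ds,$$
and $\kappa_\iota\prec\varepsilon A$ has integral $\prec\rho$. This proves the case $K=1$.

Given the case $K$, replace $\zeta_s$ in the integral by its approximation. Both points lie in the convex set $\mathcal Z$, so this changes $X_\iota$ by $O_\prec(\rho^K\sqrt n)$. Taylor expansion in $\mu$ has an error of the same size, by Lemma A(3). Integrating gives the case $K+1$.

At $K=K_*$ the error is $\prec n^{-1/2}$, so $\zeta_t$ is interior to $\mathcal Z$. ∎

## C Odd quantities stay small

Let $R$ reverse the sign of the $a$-block of both $\theta$ and $\pi$. A scalar is *even* or *odd* if $S\circ R=S$ or $S\circ R=-S$. The $F_b$ are odd. Consequently $\partial_b$ reverses parity, while $\partial_*$ and $\partial_{bc}$ preserve it. An odd scalar has mean zero at $\zeta_0$, so it is $\prec\varepsilon$ there.

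A scalar has *degree* $r$ if it is a homogeneous polynomial of degree $r$ in $\pi$. The operators $\partial_b,\partial_*,\partial_{bc}$ change the degree by $0,+1,-1$. For a scalar of degree $r$, (S3) gives
$$\frac d{dt}\big(A^{-r}S\big)=A^{-r}\sum_\iota\kappa_\iota\partial_\iota S.\tag{S4}$$
Put $w_t=\int_0^ty\,ds$.

**Lemma C.** *On $[0,T)$:*

1. *$w_t=\hat\Theta_0^{-1}(g_t-g_0)+O_\prec(\rho)$. In particular $w\prec1$.*
2. *A scalar of degree $r\ge1$ is $\prec\varepsilon tA\le\rho$. If it is odd, it is $\prec\varepsilon^2tA$.*
3. *A scalar of degree zero changes by $O_\prec(\rho)$. If it is odd, then*
$$S(\theta_t)=S(\theta_0)+\varepsilon w_b\,\partial_bS(\theta_0)+O_\prec(\varepsilon\rho)\prec\varepsilon.$$
*If it is even, then $\dot S=\varepsilon A\partial_*S+O_\prec(\varepsilon^2A)$, and its total variation is $\prec\rho^2$.*

*Proof.* By Lemmas A and B every scalar is $\prec1$ along the trajectory. Integrating (S4) gives the first assertions of parts 2 and 3.

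Let $S$ be odd of degree $r$, and write $\chi=(A(t)/A(s))^r\le1$. Integrate (S4), and integrate the terms containing $y_b=\dot w_b$ linearly by parts:
$$S(\zeta_t)=A^rS(\zeta_0)+\varepsilon w_b\partial_bS(\zeta_t)-\varepsilon\int_0^t\chi\,w_b\sum_\iota\kappa_\iota\partial_\iota\partial_bS\,ds+\int_0^t\chi\,\big(\kappa_*\partial_*S+\kappa_{bc}\partial_{bc}S\big)\,ds.\tag{S5}$$
Let $\bar w=1+\sup_t|w_t|$, which is finite since $y\prec A$. The first three terms are $\prec\varepsilon\bar w$. The last is bounded by $O_\prec(\rho)$ times the suprema of finitely many other odd scalars. Iterating $K_*$ times gives $S\prec\varepsilon\bar w+\rho^{K_*}\prec\varepsilon\bar w$.

By (S2),
$$\hat\Theta_tw_t=g_t-g_0+\int_0^t\big(\dot{\hat\Theta}w-A\,\partial_*F\big)ds=g_t-g_0+O_\prec(\rho\bar w).$$
Since $\rho\le n^{-\delta}$, we get $\bar w\prec1$ and part 1. Thus odd scalars of every degree are $\prec\varepsilon$.

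Inserting this in (S5) proves the statements on odd scalars in parts 2 and 3. For $r\ge1$ we use $S(\zeta_0)=0$ and $\int_0^t\chi|\kappa_\iota|\,ds\prec\varepsilon tA(t)$.

Finally, an even scalar of degree zero has $\dot S=\varepsilon A\partial_*S+\varepsilon y_b\partial_bS$, where $\partial_bS$ is odd. Hence $\dot S\prec\varepsilon^2(tA^2+A)$, which integrates to $O_\prec(\rho^2)$. ∎

## D Proof of Theorem 2.1 and Corollary 1

### D.1 Amplitudes

By Lemma C, $\hat\Theta_t$ has total variation $\prec\rho^2$. Its eigenvalues stay separated. So its eigenvectors $\hat e_k(t)$ and the numbers $\nu_k(t)=(\lambda_k(\hat\Theta_t)-\gamma^2/4)^{1/2}$ also have total variation $\prec\rho^2$. Put
$$z_k=A^{-1}\,\hat e_k(t)\cdot\big(g+(\gamma/2+i\nu_k(t))y\big).$$
Then (S2) gives $\dot z_k=-i\nu_k(t)z_k+O_\prec\big(|\dot{\hat\Theta}|+|Ju|/A\big)$. Since $Ju\prec\varepsilon^2tA^2$, the error integrates to $O_\prec(\rho^2)$.

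With $\Phi_k(t)=\int_0^t\nu_k(s)\,ds$, we obtain $z_k=\hat\xi_ke^{-i\Phi_k}+O_\prec(\rho^2)$. Equivalently,
$$\frac gA=\sum_k\hat\xi_k\Big(\cos\Phi_k+\frac\gamma{2\nu_k}\sin\Phi_k\Big)\hat e_k+O_\prec(\rho^2),\qquad\frac yA=-\sum_k\frac{\hat\xi_k}{\nu_k}\sin\Phi_k\,\hat e_k+O_\prec(\rho^2).\tag{S6}$$
Here $\nu_k$ and $\hat e_k$ without an argument are taken at time zero.

The phases $\Phi_j+\Phi_k$, and $\Phi_j-\Phi_k$ for $j\ne k$, have derivatives that are bounded away from zero and of bounded variation. Integration by parts gives
$$\int_0^t\frac{yy^T}{A^2}ds=t\hat M+O_\prec(1+\rho^2t),\qquad\hat M=\sum_k\frac{\hat\xi_k^2}{2\nu_k^2}\hat e_k\hat e_k^T.\tag{S7}$$

### D.2 Kernel, phases and test point

Since $DV_bV_c+DV_cV_b=n\nabla\hat\Theta_{bc}$, we have $y_by_c\,\partial_{bc}\partial_*\hat\Theta=-\frac12\hat\Gamma[yy^T]$. The other derivatives of $\partial_*\hat\Theta$ have positive degree, so they are $\prec\rho$. Also $\hat\Gamma_t=\hat\Gamma_0+O_\prec(\rho)$. Equations (S4) and (S7) now give
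$$\partial_*\hat\Theta=-\tfrac12\varepsilon A\big(t\,\hat\Gamma_0[\hat M]+O_\prec(1+\rho t)\big).$$
By Lemma C(3),
$$\hat\Theta_t-\hat\Theta_0=-\frac1{2n}\hat\Gamma_0[\hat M]\int_0^tse^{-\gamma s}ds+O_\prec(\varepsilon\rho+\rho^3).\tag{S8}$$
First-order eigenvalue perturbation has error $O_\prec(\rho^4)$. It yields
$$\Phi_k(t)=\nu_kt-\frac{\hat\Lambda_k}n\int_0^t(t-s)\,se^{-\gamma s}ds+O_\prec\big(t(\varepsilon\rho+\rho^3)\big),\qquad\hat\Lambda_k=\frac{\hat e_k^T\hat\Gamma_0[\hat M]\hat e_k}{4\nu_k}.\tag{S9}$$
The $\hat\Lambda_k$ are tight, and $\hat\Lambda_k=\Lambda_k+o_{\mathbb P}(1)$ if $\gamma\to0$.

For the test point, put $\alpha=\hat\Theta_0^{-1}\hat\Theta_0(\mathcal X,x)$ and $\tilde F=F_x-\alpha_bF_b$. The coefficients $\alpha_b$ are tight and are held fixed under differentiation, so Lemma C applies to $\tilde F$ by linearity. The linear model conserves $\tilde F$. Hence
$$\Delta_t:=\sqrt n\big(\tilde F(\theta_t)-\tilde F(\theta_0)\big)=f_t(x)-f_t^{\rm lin}(x)-\alpha\cdot(g_t-g_t^{\rm lin}).$$
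Its derivative is
$$\dot\Delta=y_b\,\partial_b\tilde F+A\,\partial_*\tilde F.\tag{S10}$$
The even scalar $\partial_b\tilde F$ vanishes at time zero and has total variation $\prec\rho^2$. Integrate the first term of (S10) by parts using $w\prec1$, and apply Lemma C(2) to the second. This gives
$$\Delta_t\prec\rho^2.\tag{S11}$$

### D.3 Conclusion

*Sufficiency.* Suppose $\gamma n^{1/3}\to\infty$. Take $T=\infty$, so that $\ell=2/\gamma=o(n^{1/3})$ and (S1) holds. By (2), (S6), (S9) and (S11),
$$D_n\le O_{\mathbb P}\big(1/(n\gamma^3)\big)+O_\prec(\rho^2+\ell\rho^3).$$
The last term is $\prec n^{-1/6}$, so $D_n\to0$. It is also $\prec\ell\rho^2=8/(n\gamma^3)$, which gives the stated rate.

*The window.* Suppose $\gamma n^{1/3}\to\bar\gamma<\infty$, and take $T$ to be a constant multiple of $n^{1/3}$. The error in (S9) is $\prec n^{-1/6}$, and $(\nu_k-\hat\omega_k)T\to0$. So (S6) and (S9) give (4), and (2) gives its linearized version.

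*Necessity.* If $\gamma n^{1/3}\not\to\infty$, pass to a subsequence on which it converges. The phase $\hat\omega_kt$ runs through a full period while $s$ changes by $O(n^{-1/3})$. Therefore
$$\sup_{t\le n^{1/3}}|e_k\cdot(g_t-g_t^{\rm lin})|=\sup_{s\le1}2e^{-\bar\gamma s/2}\big|\xi_k\sin(\Lambda_kP(s)/2)\big|+o_{\mathbb P}(1).$$
The maximum over $k$ of the main term is continuous in $\xi$, and by (3) it is positive for $\xi\ne0$. Since $\xi$ has a nondegenerate Gaussian limit, $D_n$ does not tend to zero. ∎

*Proof of Corollary 1.* By (3), some $\Lambda_k$ is a nonzero quadratic form in $\xi$. By Lemma A, $\hat\omega_k$ is within $O_\prec(\varepsilon)$ of a deterministic number. For any $s>0$ we can therefore choose deterministic times $t_n=sn^{1/3}+O(1)$ with $\hat\omega_kt_n\to\pi/2$ modulo $2\pi$, in probability. Then
$$e_k\cdot g_{t_n}\Rightarrow e^{-\bar\gamma s/2}\xi_k\sin(\Lambda_kP(s)),$$
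where $\xi$ now has its limiting Gaussian law.

Suppose this limit were Gaussian for every $s$. Dividing by $P(s)$ and letting $s\to0$ would make $\xi_k\Lambda_k$ Gaussian. But a polynomial $G$ of degree three in a nondegenerate Gaussian vector has $\mathbb Ee^{\eta G^2}=\infty$ for all $\eta>0$. This is a contradiction. ∎

## E Proof of Theorem 2.2

Take $T=\infty$, so that $\ell=2/\gamma$ and $\varepsilon=\gamma\rho/2$. Condition (S1) holds with $\delta/2$ in place of $\delta$. Lemma B gives convergence to zero loss. Equation (S8) gives the kernel formula. Since $\Delta_\infty=f_\infty(x)-f^{\rm lin}_\infty(x)$, (S11) gives the upper bound.

It remains to prove the lower bound. All time integrals in this section run over $[0,\infty)$.

### E.1 The leading term

Put $\tilde w=w-w_\infty=\hat\Theta_0^{-1}g+O_\prec(\rho)$. By Assumption 3, every phase $\pm\Phi_j\pm\Phi_k\pm\Phi_l$ has derivative bounded away from zero. So (S6) and integration by parts give
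$$\int yy^T=\hat M/\gamma+O_\prec(1+\rho\ell),\qquad\int y_by_c\tilde w_d\prec1+\rho\ell.\tag{S12}$$

We claim that every scalar $S$ of degree one satisfies
$$\int AS\,\tilde w\prec\rho+\rho^2\ell,\qquad\int AS\,y\prec(\gamma+\rho)\rho.\tag{S13}$$
Indeed, (S4) gives
$$\frac d{dt}(AS)=-\gamma AS+\varepsilon\big(Ay_b\,\partial_bS+A^2\partial_*S+y_by_c\,\partial_{bc}S\big).\tag{S14}$$
By Lemma C the bracket equals $y_by_c\,\partial_{bc}S(\theta_0)+O_\prec(\rho A^2)$. So $AS$ has total variation $\prec\rho$, and it vanishes at both ends. The primitive of $g$ is $-y-\gamma w\prec1$, whence $\int ASg\prec\rho$. This proves the first bound in (S13). For the second, write $\int ASy=-\int\tilde w\,\frac d{dt}(AS)$ and use (S14), the first bound and (S12).

Now integrate (S10). By Lemma C(3) and (S13), its first term contributes
$$-\int\tilde w_b\,\frac d{dt}\partial_b\tilde F=-\varepsilon\int A\,\tilde w_b\,\partial_*\partial_b\tilde F+O_\prec(\varepsilon^2\ell)\prec(\gamma+\rho)\rho^2.$$

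For its second term, integrate (S14) with $S=\partial_*\tilde F$. The left side integrates to zero. The first term in the bracket is covered by (S13). The second integrates to $O_\prec(\rho^2)$, since $\partial_*S$ is odd of degree two. Hence
$$\gamma\int A\,\partial_*\tilde F=-\varepsilon\int y_by_c\,Q_{bc}(\theta_t)+O_\prec\big(\varepsilon(\gamma+\rho)\rho\big),\qquad Q_{bc}=\nabla\tilde F\cdot DV_bV_c.$$
The scalar $Q_{bc}$ is odd of degree zero. Expand it by Lemma C(3), with $w=w_\infty+\tilde w$, and use (S12). We obtain
$$n\gamma^2\Delta_\infty=-\hat M_{bc}\Big(\sqrt n\,Q_{bc}-(\hat\Theta_0^{-1}g_0)_d\,\partial_dQ_{bc}\Big)\Big|_{\theta_0}+O_\prec(\gamma+\rho).$$

By Lemma A(1), we may replace $\hat\Theta_0$, $\hat\Theta_0(\mathcal X,x)$ and then $\partial_dQ_{bc}$ by their expectations, at a cost $O_\prec(\varepsilon)$. Write $\bar\alpha$ and $\bar M$ for the resulting versions of $\alpha$ and $\hat M$, and put $\bar f=f(x)-\bar\alpha_bf(x_b)$. Then
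$$n\gamma^2\Delta_\infty=p_n(g_0)-G+o_{\mathbb P}(1),\qquad G=\bar M_{bc}G^{bc},\quad G^{bc}=n\,\nabla^2f(x_b)\big[\nabla\bar f,\nabla f(x_c)\big].\tag{S15}$$
Here $p_n$ and $\bar M$ are deterministic functions of $g_0$.

### E.2 The leading term does not degenerate

Given the hidden weights, $G^{bc}$ is a polynomial of degree at most three in $a$. Let $B^{bc}$ be the symmetric tensor of its cubic part, and put $B=\bar M_{bc}B^{bc}$. Orthogonality of Hermite polynomials gives $6|B^{bc}|^2\le\mathbb E_a(G^{bc})^2$. Each $G^{bc}$ is $\sqrt n$ times a bounded combination of odd scalars, so it is tame by the proof of Lemma A. Hence $|B|\prec1$.

We compute the diagonal of $B$. Each $h^L_i$ is itself a network with $L-1$ hidden layers, and it is linear in the parameters if $L=1$. By Lemma A and a union bound, its Hessian is $\prec\varepsilon$ and its tangent kernel tends to $\Theta^L$, uniformly in $i$.

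Let $\mathbf h_i$ list the values of $h_i^L$ on $(x,\mathcal X)$. Reading off the coefficient of $a_i^3$ gives $B_{iii}=\varepsilon(\psi(\mathbf h_i)+o_{\mathbb P}(1))$ uniformly in $i$, where
$$\psi(h)=\sum_{b,c}M_{bc}\Theta^L_{bc}\,\phi''(h_b)\phi'(h_c)\Big(\Theta^L_{bx}\phi'(h_x)-\sum_d\alpha^\infty_d\,\Theta^L_{bd}\phi'(h_d)\Big),\qquad\alpha^\infty=\lim\bar\alpha.$$
Given the earlier layers, the $\mathbf h_i$ are independent Gaussian vectors with a common, convergent covariance. Thus $\sum_iB_{iii}^2=\mathbb E_h\psi(h)^2+o_{\mathbb P}(1)$, where $h$ is a nondegenerate Gaussian vector.

We claim that $\psi\not\equiv0$ when $M$ is positive definite. Otherwise, varying $h_x$ gives
$$\sum_{b,c}M_{bc}\Theta^L_{bc}\Theta^L_{bx}\,\phi''(h_b)\phi'(h_c)\equiv0.$$
Choose $b$ with $\Theta^L_{bx}\neq0$; then the coefficient with $c=b$ is nonzero. Freezing the other variables gives
$$(\phi'+c_1)\phi''+c_2\phi'+c_3\equiv0$$
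for some constants $c_1,c_2,c_3$. The bounded function $\phi'$ approaches its supremum and its infimum along sequences on which $\phi''\to0$. These two values differ, so $c_2=c_3=0$. Then $(\phi'+c_1)^2$ is constant and $\phi$ is affine, a contradiction.

The limiting law of $M$ is almost surely positive definite. Therefore the diagonal part $B^\circ$ of $B$ has norm bounded away from zero in probability.

Now condition on the hidden weights and on $g_0$. This fixes $\bar M$, $B$ and $p_n(g_0)$. It leaves $a=a_\parallel+\Pi a'$, where $a'$ is standard Gaussian and $\Pi$ is an orthogonal projection of corank at most $m$. The conditional variance of $G$ is at least $6|\Pi^{\otimes3}B|^2$. Moreover,
$$|B^\circ-\Pi^{\otimes3}B^\circ|\le3\Big(\sum_iB_{iii}^2(1-\Pi_{ii})\Big)^{1/2}\le3\sqrt m\,\max_i|B_{iii}|\prec\varepsilon.$$
Consequently,
$$|\Pi^{\otimes3}B|\,|B^\circ|\ge\langle B,\Pi^{\otimes3}B^\circ\rangle=|B^\circ|^2-O_\prec(\varepsilon).$$
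So the conditional variance is bounded away from zero in probability.

The Carbery–Wright inequality [16] states that a nonzero polynomial $Z$ of degree at most three in a standard Gaussian vector satisfies $\mathbb P\big(|Z|\le\eta(\mathbb EZ^2)^{1/2}\big)\le C\eta^{1/3}$, with $C$ universal. Apply it conditionally to $G-p_n(g_0)$. By (S15), the lower bound follows. ∎

## F Proof of Theorem 2.3

Primes on trajectories denote derivatives in $s=\varepsilon t$. Constants may depend on $\mathcal I$ and $s_0$.

### F.1 A single neuron

For bounded controls $y(s)\in\mathbb R^m$ and $S(s)\in\mathbb R^{m\times m}$, consider
$$q'=p+y_b\nabla\sigma_b(q),\qquad p'=-\bar\gamma p-\tfrac12\nabla\operatorname{tr}(S\vartheta(q))-y_b\nabla^2\sigma_b(q)\,p,\qquad p(0)=0.\tag{S16}$$
By (S2), each neuron of the network solves this system with $p_i=u_i/\varepsilon$ and $S=yy^T$. Equation (5) is the case $y=0$, $S=e^{-\bar\gamma s}M(s)$.

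Let $N=1+|q(0)|$. When $y=0$, the equation for $a$ is linear with bounded coefficients, and the force on $W$ is $O(1+|W|+a^2)$. Such a solution $(\bar q,\bar p)$ therefore satisfies $|\bar a|\le CN$ and $|\bar q|+|\bar p|\le CN^2$. On this convex region, and within unit distance of it, $\nabla^2\sigma_b$ and $\nabla^3\sigma_b$ are $O(N)$, and $\nabla^2\vartheta$ is $O(N^2)$.

Let $(q,p)$ be another solution with the same initial data. Suppose that the primitives of the two sets of controls differ by at most $\eta$ on $[0,s]$, and subtract the equations.

The terms containing a difference of controls, evaluated along $(\bar q,\bar p)$, integrate by parts to $O(\eta N^C)$. The remaining terms have Lipschitz constant $O(N^{3/2})$ in the norm $N^{3/2}|q|+|p|$. Grönwall's inequality gives
$$|q-\bar q|+|p-\bar p|\le\eta\,e^{CN^{3/2}},\tag{S17}$$
provided the right side is less than one. If both solutions have $y=0$ this proviso is unnecessary, since both obey the a priori bounds.

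The factor $e^{CN^{3/2}}$ has finite Gaussian moments of all orders. So for $y=0$, a change $\delta S$ alters $\Theta(s)$ by at most $C\int_0^s|\delta S|$. Picard iteration gives a unique regular solution of (5) for a positive time, uniformly over bounded $I$. The same estimate shows that it is locally Lipschitz in $I$ while it remains regular.

### F.2 Empirical averages

For the network's own control $y$, put
$$\eta(s)=n^{-1/4}+\sup_{s'\le s}\Big(\Big|\int_0^{s'}y\,dr\Big|+\Big|\int_0^{s'}\big(yy^T-e^{-\bar\gamma r}M(r)\big)dr\Big|\Big).$$
Let $C_0=1+\max_{I,s}\sum_k(2I_k/\omega_k(s))^{1/2}$. We work until the first time at which $\eta=n^{-1/8}$ or $|y|=C_0$. Note that $|g|\le|g_0|$ is bounded on the event $I\in\mathcal I$.

With probability tending to one, $\max_iN_i\le C\sqrt{\log n}$. Then (S17) applies to every neuron. For any fixed smooth $\chi$ with polynomially bounded derivatives, it follows that
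$$\frac1n\sum_i\chi(q_i,p_i)=\mathbb E\chi(\bar q,\bar p)+O(\eta).\tag{S18}$$
Here we also used the law of large numbers for the paths $\bar q_i$, uniformly in $(I,s)$. It holds because, at fixed $(I,s)$, the summands are independent with all moments finite. A deviation of $n^{-1/3}$ thus has probability smaller than any power of $n$, and we may take a union bound over a polynomial net.

The law of $(\bar q,\bar p)$ is invariant under reversing the $a$-components. So the expectation in (S18) vanishes for odd $\chi$.

Put $v_b=n^{-1}\sum_i\nabla\sigma_b(q_i)\cdot p_i$ and $B_{bc}(s)=\mathbb E\,\nabla^2\sigma_b[\nabla\sigma_c,\bar p]$. Differentiate with (S16) and apply (S18). This gives
$$\hat\Theta=\Theta(s)+O(\eta),\qquad\hat\Theta'=\Theta'(s)+O(\eta),\qquad v=O(\eta),\qquad v'=(B-B^T)y+O(\eta).$$

### F.3 Conservation of the actions

Equation (S2) reads $\varepsilon g'=\hat\Theta y+v$. With $\tilde y=y+\hat\Theta^{-1}v$, we obtain
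$$g'=\varepsilon^{-1}\hat\Theta\tilde y,\qquad\tilde y'=-\varepsilon^{-1}g-\bar\gamma\tilde y+\Theta(s)^{-1}(B-B^T)\tilde y+O(\eta).$$
Using the current eigenpairs $(\hat\omega_k^2,\hat e_k)$ of $\hat\Theta$, put
$$z_k=\hat e_k\cdot\big(\hat\omega_k^{-1/2}g+i\hat\omega_k^{1/2}\tilde y\big).$$
We have $e_k'\cdot e_k=0$ and $e_k^T\Theta(s)^{-1}(B-B^T)e_k=0$. The derivative of $\hat\omega_k$ contributes a multiple of the conjugate $z_k^*$, and the friction contributes $-\frac{\bar\gamma}2(z_k-z_k^*)$. Hence
$$z_k'=-\Big(\frac{i\hat\omega_k}\varepsilon+\frac{\bar\gamma}2\Big)z_k+\sum_{j\ne k}c_{kj}z_j+\sum_j\tilde c_{kj}z_j^*+O(\eta).$$
The coefficients $c_{kj},\tilde c_{kj}$ are $C^1$ functions of $s$, determined by the solution of (5).

Let $Z$ be one of $z_k$, $z_jz_k$, $z_jz_k^*$ with $j\ne k$, or a conjugate of these. Then $Z'=i\Omega Z/\varepsilon+O(1)$, where $|\Omega|$ is bounded below and $\Omega'$ is bounded. So the integral of $Z$ against a fixed $C^1$ function is $O(\varepsilon)$. Applying this to $(e^{\bar\gamma s}|z_k|^2)'$ gives
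$$|z_k(s)|^2=2I_ke^{-\bar\gamma s}+O\Big(n^{-1/4}+\int_0^s\eta\Big).\tag{S19}$$

Finally,
$$y=\sum_k\omega_k(s)^{-1/2}(\operatorname{Im}z_k)\,e_k(s)+O(\eta).$$
Thus $y$ consists of oscillating terms $Z$, up to $O(\eta)$. Likewise $yy^T$ equals $\sum_k|z_k|^2e_ke_k^T/(2\omega_k(s))$, plus oscillating terms, plus $O(\eta)$. With (S19) this yields
$$\eta(s)\le Cn^{-1/4}+C\int_0^s\eta.$$
So $\eta=O(n^{-1/4})$, and (S19) gives $|y|<C_0$. The stopping time is therefore not reached on $[0,s_0]$. The approximation now follows from (S17) and (S18), since $\max_ie^{CN_i^{3/2}}=n^{o(1)}$.

### F.4 The kernel moves

Along (5) we have $\frac d{ds}U(\Theta(s))=\frac12\operatorname{tr}(M(s)\Theta'(s))$. Multiplying (5) by $e^{\bar\gamma s}\bar q'$, taking expectations and integrating gives
$$U(\Theta(s))+\frac12e^{\bar\gamma s}\,\mathbb E|\bar q'(s)|^2+\frac{\bar\gamma}2\int_0^se^{\bar\gamma r}\,\mathbb E|\bar q'(r)|^2dr=U(\Theta(0)).$$
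If $I\ne0$, then
$$\mathbb E\,\bar a(0)\bar a''(0)=-\operatorname{tr}\big(M(0)(\Theta-\mathcal K)\big)<0.$$
Hence $\mathbb E|\bar q'(s)|^2>0$ for all small $s>0$, and both assertions about $U$ follow. ∎
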